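# Below the Arm Count: Counterfactual Causal Bandits That Read Natural Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual structural causal bandits (Park and Lee, 2026a) prune the action space to $K$ possibly-optimal arms and then learn each arm separately. We ask how much better an agent can do if it also reads the natural values that it overrides. On a chain of $n$ binary variables, each confounded with the reward, finding an $\varepsilon$-optimal arm for $\varepsilon\le1/8$ takes $\Omega(n/\varepsilon^2)$ units with ordinary experiments or with the pruned arms. We show that counterfactual randomization estimates all arm means from $O(\log^3 n/\varepsilon^2)$ units, and that this is optimal for $\varepsilon\le 1/(16n)$. On parallel chains the gap is polynomial versus superpolynomial. We then bound the possible gain, for small $\varepsilon$, on every diagram whose variables are all confounded with the reward. With binary variables the factor $K$ can fall to $K^{\Theta(\log\log n/\log n)}$ and no further. With any fixed larger domain it can fall only polynomially.

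## 1 Introduction

The third layer of the Pearl Causal Hierarchy is partly open to experiment. *Counterfactual randomization* records the value that a variable takes naturally, while its children receive a randomized value (Bareinboim et al., 2015; Raghavan and Bareinboim, 2025). The usual reason to use it is to reach quantities that ordinary experiments cannot identify.

Park and Lee (2026a) use this operation to enlarge the action space of structural causal bandits (Lee and Bareinboim, 2018). They discard non-minimal and dominated actions and run a standard solver on the remaining CTF-POMIS arms. The worst-case cost is proportional to the number of those arms. Their Appendix D notes that the solver ignores all observations other than the reward.

We show that the operation has a second use. It can make *ordinary* interventional means exponentially cheaper to learn, under arbitrary confounding. The experiments that achieve this are among those that pruning discards.

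**Example (a review pipeline).** A case passes through $n$ reviewers. Each sees the case and the previous reviewer's yes/no recommendation. The outcome depends on the case and the final recommendation. The case is hidden from the agent, so it confounds every stage. The agent must decide which recommendation to override, if any, and with which value. None of the $2n+1$ options can be pruned. Overriding several stages looks pointless, since only the last override affects the outcome. But suppose the interface logs what each reviewer wrote before replacing it. Then randomizing many stages at once evaluates all the options, to fixed accuracy, from polylogarithmically many cases.

**Contributions.**

- For binary variables and any diagram, we give a design that reads natural values and pays only a polylogarithmic factor for each unbranched path (Sec. 3.1).
- When every variable is confounded with the reward and $\varepsilon$ is small, we prove lower bounds against all adaptive experiments. For estimation they match the design up to a constant factor per path. They also rule out a superpolynomial gain for larger domains (Sec. 3.2).
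- On parallel binary chains, we show that the gain requires both natural values and non-minimal actions. We also give consequences for cumulative regret (Sec. 4).

Related work is discussed in Appendix A. Proofs not given in the text are in Appendix B.

## 2 Preliminaries

The agent knows an acyclic causal diagram $\mathcal G$, but not the compatible structural causal model (SCM). There is a reward $Y\in[-1,1]$ and $n\ge1$ other variables, all ancestors of $Y$, each with $q\ge2$ values. Binary values are written $\pm1$. A *unit* is an independent draw of the exogenous variables. Throughout, $C$ denotes a sufficiently large constant that depends only on $q$, and $\log$ has base 2.

**Actions.** A directed edge $e$ has a *natural value* $v_e$, computed by the mechanism at its tail, and a *delivered value* $x_e$, received by its head. An *action* $a$ fixes $x_e$ on some edges, said to be *cut*, and leaves $x_e=v_e$ elsewhere. Its mean reward is $\mu_a$. These are edge interventions (Shpitser and Tchetgen Tchetgen, 2016), the form in which Park and Lee (2026a, Lemma 7) execute their arms. We allow all of them.

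An action is *minimal* if the head of every cut edge has an uncut directed path to $Y$. Deleting the cuts that violate this condition preserves the reward. Let $K$ be the number of minimal actions.

We call $\mathcal G$ *reward-confounded* if it contains $V\leftrightarrow Y$ for every $V\neq Y$. Other bidirected edges are unrestricted. In such a diagram every minimal action has an empty interventional border, so the CTF-POMIS test removes none of them.

**Experiments.** In an *experiment*, the agent follows a unit in topological order. It reads each natural value, chooses delivered values using everything seen so far, and finally reads $Y$. The *record* $\omega$ lists all natural and delivered values. Lower bounds in this model also apply to reward-only feedback.

Let $N_{\rm est}(\varepsilon)$ be the least number of units that suffices to estimate every $\mu_a$ within $\varepsilon$. Let $N_{\rm opt}(\varepsilon)$ be the least number that suffices to return an $\varepsilon$-optimal action. Both require success probability at least $3/4$ in every compatible SCM. Clearly $N_{\rm opt}(2\varepsilon)\le N_{\rm est}(\varepsilon)$.

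## 3 Sample Complexity with Natural Values

**Definition 1 (Threads and shapes).** A *relay* is a variable with exactly one parent and one child. A *thread* is a maximal directed path whose interior vertices are relays. The *shape* of a minimal action is the set of threads that it cuts.

The threads partition the directed edges. Let $m$ be their number, and let thread $c$ have $L_c$ edges. A minimal action cuts each thread at most once, and it stays minimal if that cut is moved along the thread. Hence
$$K=\sum_{\text{shapes }\tau}K_\tau,\qquad K_\tau=\prod_{c\in\tau}qL_c .$$
Every subset of a shape is a shape. Our bounds replace lengths by their logarithms:
$$\lambda_c=\lceil\log 2L_c\rceil,\qquad \Lambda=\max_\tau\prod_{c\in\tau}\lambda_c,\qquad \Psi=\max_{\tau\ne\emptyset}\Big(\max_{c\in\tau}\lambda_c\Big)\prod_{c\in\tau}\lambda_c^2 .$$
For the binary chain $X_1\to\cdots\to X_n\to Y$ we have $m=1$, $K=2n+1$, $\Lambda=\Theta(\log n)$ and $\Psi=\Theta(\log^3n)$.

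Within a thread, number the edges $1,\dots,L$ in causal order. For $j\ge2$, relay $j$ is the tail of edge $j$. For a fixed unit it computes $v_j=f_j(x_{j-1})$.

### 3.1 The dyadic design

**Definition 2 (Dyadic design).** On a thread of length $L$, draw $k$ uniformly from $\{0,\dots,\lambda-1\}$. Deliver independent fair signs on the edges
$$J_k=\{1\le j\le L:\ 2^k\text{ divides }L-j\},$$
and read the natural values.

Fix a unit. Let $\Phi_j(x)$ be the value delivered on edge $L$ when edge $j$ is set to $x$ and no later edge is cut.

**Lemma 1 (One unit serves every cut).** *Let $q=2$. For each $(j,x)$ the dyadic design gives an observable weight $W$ with $|W|\le3\lambda$ such that, for every unit and every $g:\{\pm1\}\to\mathbb R$,*
$$\mathbb E[W g(x_L)]=g(\Phi_j(x)).$$
*Given the unit, $W$ depends only on this thread's level $k$ and signs.*

*Proof.* Every function of a sign is affine, so write $\Phi_j(x)=\alpha_j+\beta_jx$. Here $\alpha_L=0$ and $\beta_L=1$.

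Condition on $k$. For $i\in J_k\setminus\{L\}$ put $i^+=i+2^k$. No edge strictly between $i$ and $i^+$ is cut, so $v_{i^+}=\alpha'_i+\beta'_ix_i$, with coefficients determined by the unit. Composition gives
$$\beta_i=\beta_i'\beta_{i^+},\qquad \alpha_i-\alpha_{i^+}=\alpha_i'\beta_{i^+}.$$
Define the observable signs
$$B_L=1,\qquad B_i=x_iv_{i^+}B_{i^+},\qquad A_i=v_{i^+}B_{i^+}.$$
The pair $(x_i,v_{i^+})$ depends only on the sign $x_i$, while $B_{i^+}$ depends only on later signs. By backward induction, $\mathbb EB_i=\beta_i$ and $\mathbb EA_i=\alpha_i-\alpha_{i^+}$.

Let $j(k)$ be the least element of $J_k$ that is at least $j$. Then $j(0)=j$, $j(\lambda)=L$, and $j(k+1)\in\{j(k),j(k)+2^k\}$. Set
$$\widehat\Phi=\lambda\big(\mathbb I\{j(k+1)\ne j(k)\}A_{j(k)}+\mathbb I\{k=0\}\,xB_j\big).$$
The average over $k$ telescopes, so $\mathbb E\widehat\Phi=\Phi_j(x)$. Also $|\widehat\Phi|\le2\lambda$, and $\widehat\Phi$ is independent of the fair sign $x_L$. Take $W=1+x_L\widehat\Phi$. For $g(y)=g_0+g_1y$ we obtain $\mathbb E[Wg(x_L)]=g_0+g_1\Phi_j(x)$. $\square$

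Sampling one of the $2L$ cuts uniformly would give an importance weight of $2L$. Lemma 1 reduces it to $O(\log L)$. The identity holds unit by unit, so confounding cannot bias it.

**Theorem 1 (Upper bound).** *For $q=2$, every diagram and $0<\varepsilon\le1$,*
$$N_{\rm est}(\varepsilon)\le C^m\,\Psi/\varepsilon^2 .$$
*The agent chooses its actions non-adaptively and reads natural values.*

*Proof.* Fix a shape $\tau$. Run independent dyadic designs on its threads and cut nothing else. For a fixed unit, $Y$ is a function of the values delivered on the last edges of these threads. The same function gives the reward of every minimal action of shape $\tau$. Expand it multilinearly and apply Lemma 1 in each coordinate. This shows that $Y\prod_{c\in\tau}W_c$, with the weights of action $a$, is unbiased for $\mu_a$.

By Hoeffding's inequality,
$$\Big\lceil 2\varepsilon^{-2}\ln(8\cdot2^mK_\tau)\prod_{c\in\tau}9\lambda_c^2\Big\rceil \tag{1}$$
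units estimate all $K_\tau$ means, with failure probability at most $2^{-m}/4$. Sum over the at most $2^m$ shapes, using $\log K_\tau\le\sum_{c\in\tau}\lambda_c$. $\square$

### 3.2 Limits of all experiments

**Theorem 2 (Binary lower bounds).** *Let $q=2$ and let $\mathcal G$ be reward-confounded.*

1. *If $\varepsilon\le8^{-m}$, then $\varepsilon^2N_{\rm opt}(\varepsilon)\ge\max\{2^{m/5}/C,\ \Lambda^2/C^m\}$.*
2. *If $\varepsilon\le(16n)^{-m}$, then $\varepsilon^2N_{\rm est}(\varepsilon)\ge\Psi/C^m$.*

On a reward-confounded binary chain, $N_{\rm est}(\varepsilon)$ is therefore $\Theta(\log^3n/\varepsilon^2)$ for $\varepsilon\le1/(16n)$. Adaptivity, even within a unit, saves at most a constant factor there.

**Theorem 3 (Larger domains).** *Let $q\ge3$, let $\mathcal G$ be reward-confounded, and let $\varepsilon\le q^{-3m}$. Then*
$$\varepsilon^2N_{\rm opt}(\varepsilon)\ge\max\{q^{m/5}/C,\ K/C^m\}.$$

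A ternary chain thus needs $\Omega(n/\varepsilon^2)$ units. The reason for the threshold is that one input–output pair determines a permutation of two values, but not of three. In the hard model, each change that the agent makes divides the upstream signal by $q-1$.

**Corollary 1 (The largest possible gain).** *Let $\mathcal G$ be reward-confounded, $n\ge4$ and $\varepsilon\le q^{-3m}$. If $q=2$, then*
$$C^{-1}(2^m\Lambda)^{1/C}\le\varepsilon^2N_{\rm opt}(\varepsilon)\le(2^m\Lambda)^C
\quad\text{and}\quad
\varepsilon^2N_{\rm opt}(\varepsilon)\ge C^{-1}K^{\log\log n/(C\log n)} .$$
*If $q\ge3$, then $\varepsilon^2N_{\rm opt}(\varepsilon)\ge C^{-1}K^{1/C}$.*

## 4 Separations

The *bundle* $\mathcal B_{b,L}$ consists of $b$ disjoint chains of $L\ge2$ binary variables. Each chain feeds $Y$, and every variable is confounded with $Y$. Here $n=bL$ and $K=(2L+1)^b$. Every non-reward variable has one child, so all actions are ordinary $do$-interventions.

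An *ordinary agent* may intervene anywhere and observes all other variables. It must decide to override a variable without seeing its natural value, which is then lost. A *pruned agent* plays only minimal actions, but reads every natural value.

**Theorem 4 (Both ingredients are needed).** *On $\mathcal B_{b,L}$, let $\varepsilon\le2^{-b-2}$ and $\lambda=\lceil\log2L\rceil$. Ordinary agents and pruned agents need at least $(L/4)^b/(64\varepsilon^2)$ units to find an $\varepsilon$-optimal action. In contrast,*
$$N_{\rm est}(\varepsilon)\le C\,b\lambda\,(1+9\lambda^2)^b/\varepsilon^2 .$$

For example, take $b=\lfloor\log L/\log\log L\rfloor$ and $\varepsilon=2^{-b-2}$. The dyadic design uses $n^{2+o(1)}$ units. Every ordinary or pruned agent needs $n^{(1-o(1))\log n/\log\log n}$. For all $b\le L$ the upper bound is $K^{O(\log\log n/\log n)}/\varepsilon^2$, so the exponent in Corollary 1 has the right order.

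The next result concerns expected cumulative regret. In each round the agent chooses an action before seeing the unit.

**Proposition 1 (Regret on a binary chain).** *Let $n\ge3$ and $T\ge32$.*

1. *Under arbitrary confounding, an agent that reads natural values can achieve regret $O(T^{2/3}\log n)$.*
2. *On a reward-confounded chain, ordinary and pruned agents have worst-case regret $\Omega(\min\{T,\sqrt{nT}\})$.*
3. *If one confounder may affect all variables and $Y$, every agent has worst-case regret $\Omega(\min\{T^{3/5},\sqrt{nT}\})$, even when it reads natural values.*

Average regret thus becomes small after $O(\log^3n)$ rounds, whereas any solver on the CTF-POMIS arms needs $\Omega(n)$. Part 3 shows that regret $\sqrt T\,\mathrm{polylog}(n)$ is unattainable in general.

## 5 Limitations

**Feedback.** Our upper bounds require reading the natural values of overridden variables. This is among the feasible operations of Park and Lee (2026a, Definition 12), but their bandit protocol returns only the reward.

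**Scope of the lower bounds.** The lower bounds assume reward-confounding and the stated ranges of $\varepsilon$. Other diagrams may permit larger savings. The factors $C^m$ also leave room for polynomial savings when all threads are short.

**Remaining gaps.** On a binary chain we determine $N_{\rm est}$ for small $\varepsilon$, but we place $\varepsilon^2N_{\rm opt}$ only between $\log^2n$ and $\log^3n$. For long chains, we place the regret exponent only between $3/5$ and $2/3$.

## 6 Conclusion

Actions with identical rewards can differ greatly in the information they provide. On confounded binary chains, non-minimal actions combined with natural values reduce the cost of learning from linear to polylogarithmic. Among reward-confounded diagrams with a fixed common domain size, and at small $\varepsilon$, long binary threads are the only source of a superpolynomial gain over the arm count.

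## References

- Acharya, Bhattacharyya, Daskalakis, Kandasamy (2018). Learning and testing causal models with interventions. NeurIPS.
- Angluin, Aspnes, Chen, Eisenstat, Reyzin (2009). Learning acyclic probabilistic circuits using test paths. JMLR.
- Bairaktari, Dahl, Larsen (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- Bareinboim, Forney, Pearl (2015). Bandits with unobserved confounders: A causal approach. NeurIPS.
- Chan, Shi, Song (2011). Private and continual release of statistics. ACM TISSEC.
- Dwork, Naor, Pitassi, Rothblum (2010). Differential privacy under continual observation. STOC.
- Elahi, Kocaoglu, Ghasemi (2026). Information-directed sampling for causal bandits. arXiv:2607.15577.
- Emadi (2026). The causal description gap. arXiv:2605.02177.
- Kwapień, Pełczyński (1970). The main triangle projection in matrix spaces and its applications. Studia Mathematica.
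- Lattimore, Lattimore, Reid (2016). Causal bandits: Learning good interventions via causal inference. NeurIPS.
- Lee, Bareinboim (2018). Structural causal bandits: Where to intervene? NeurIPS.
- Lee, Bareinboim (2019). Structural causal bandits with non-manipulable variables. AAAI.
- Park, Lee (2026a). Counterfactual structural causal bandits.
- Park, Lee (2026b). Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066.
- Peng, Harrow, Ozols, Wu (2020). Simulating large quantum circuits on a small quantum computer. Physical Review Letters.
- Raghavan, Bareinboim (2025). Counterfactual realizability. ICLR.
- Shpitser, Tchetgen Tchetgen (2016). Causal inference with a graphical hierarchy of interventions. Annals of Statistics.

## A Related Works

**Sharing information between arms.** Lattimore et al. (2016) use observed variables to evaluate many arms at once, given independent causes or known distributions of the reward's parents. Acharya et al. (2018) learn all interventions from few experiments when in-degrees and confounded components are bounded. Lee and Bareinboim (2019) and Elahi et al. (2026) share information between possibly-optimal arms. On bundles, Theorem 4 applies to every method based on ordinary interventions.

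**Counterfactual experiments.** Bareinboim et al. (2015) and Raghavan and Bareinboim (2025) use natural values as context for better decisions. Park and Lee (2026b) revise the characterization of counterfactual arms, again with reward feedback. Emadi (2026) separates the layers of the hierarchy by the information that lower layers leave undetermined. In Theorem 4 the targets are identified by ordinary experiments, and the separation is in sample size. We know of no earlier superpolynomial separation of this kind.

**Borrowed techniques.** The dyadic telescoping is that of the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011). Bairaktari et al. (2026) prove that mechanism optimal for private counting. We do not use their theorem. The kernel $1/k$ is the classical witness for the logarithmic cost of triangular truncation (Kwapień and Pełczyński, 1970). Recovering an uncut wire by signed weights resembles circuit cutting (Peng et al., 2020). Angluin et al. (2009) found a different gap between binary and larger alphabets in learning circuits by injecting values.

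## B Omitted Proofs

### B.1 Two tools

**Lemma 2 (Embedding).** *Let $\mathcal G$ be reward-confounded and let $\tau$ be a shape. Give the relays of $\tau$ independent random mechanisms $\mathbf f$, each with a uniform output on every fixed input. Let $\mathbf y$ list the values delivered on the last edges of the threads of $\tau$. For every function $F(\mathbf f,\mathbf y)\in[-1,1]$ there is a compatible SCM with $Y\in\{\pm1\}$ such that, under every experiment:*

1. *Each natural value is uniform given everything seen before it.*
2. *Given $\omega$, the mechanisms in $\mathbf f$ are independent, each conditioned only on its observed input–output pair.*
3. *$\mathbb E[Y\mid\omega]=q^{-|\tau|}\rho(\omega)\,\mathbb E[F\mid\omega]$. The function $\rho$ depends only on $\mathcal G$ and $\tau$, satisfies $|\rho|\le1$, and equals $1$ under minimal actions of shape $\tau$.*

*Proof.* Identify values with $\mathbb Z_q$. Let $\mathbf S$ be the set of variables that reach $Y$ without using an edge of $\tau$. It contains the final vertex of each thread of $\tau$ and none of their relays. Choose a spanning tree of $\mathbf S$, directed towards $Y$, that avoids $\tau$.

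Draw independent uniform values $U_V$ for $V\in\mathbf S\setminus\{Y\}$ and $r_c$ for $c\in\tau$. For $V\in\mathbf S$ put
$$t_V=\sum_{\text{tree edges }e\text{ into }V}x_e+\sum_{c\in\tau\text{ ending at }V}r_cy_c .$$
Each $V\in\mathbf S\setminus\{Y\}$ outputs $U_V+t_V$. Variables not yet assigned a mechanism output independent uniform values. Each variable shares its randomness with $Y$ only, as the diagram permits.

Part 1 is immediate. The likelihood of a record factors over variables, which gives part 2. Because of the masks $U_V$, the vector $\mathbf r$ remains uniform and independent of $\mathbf f$ given $\omega$.

Summing over the tree shows that $Y$ can compute
$$t_Y-\sum_VU_V=\mathbf r\cdot\mathbf y+\Delta,\qquad \Delta=\sum_{\text{tree edges }e}(x_e-v_e).$$
With $\xi=e^{2\pi i/q}$, write $F(\mathbf f,\mathbf y)=\sum_{\mathbf r}\widehat F(\mathbf f,\mathbf r)\xi^{\mathbf r\cdot\mathbf y}$, where $|\widehat F|\le1$. Let $Y$ be a sign with mean $\mathrm{Re}\big(\widehat F(\mathbf f,\mathbf r)\xi^{\mathbf r\cdot\mathbf y+\Delta}\big)$. Averaging over $\mathbf r$ gives part 3 with $\rho=\cos(2\pi\Delta/q)$. $\square$

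By part 1, an experiment has the same record law in all these models. The agent's data therefore depend on the model only through $h(\omega)=\mathbb E[Y\mid\omega]$. If $|h|,|h'|\le1/2$, the chain rule and $\mathrm{KL}\le\chi^2$ give, for $T$ units,
$$\mathrm{KL}(P_h\|P_{h'})\le2\sum_{t=1}^T\mathbb E_h\big(h(\omega_t)-h'(\omega_t)\big)^2. \tag{2}$$

**Lemma 3 (Information bound).** *Consider a finite family of models with sign rewards, a common record law, and $|h_\theta|\le1/2$. Suppose the average of $h_\theta(\omega)^2$ over $\theta$ is at most $I$ for every record available to the agent. Suppose also that each action is $\varepsilon$-optimal for at most half of the $\theta$. Then finding an $\varepsilon$-optimal action requires $T\ge1/(16I)$.*

*Proof.* Draw $\theta$ uniformly. On data generated with $h=0$, the output is $\varepsilon$-optimal for $\theta$ with probability at most $1/2$. On data from model $\theta$, this probability is at least $3/4$. By (2), the average of $\mathrm{KL}(P_0\|P_\theta)$ is at most $2TI$. Pinsker's inequality gives $1/4\le\sqrt{TI}$. $\square$

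### B.2 The term $q^{m/5}$ in Theorems 2 and 3

Let $w$ be the largest size of a shape. Let $\nu$ count the non-relay variables other than $Y$, and let $\sigma$ count the sources.

Keep one outgoing thread at each of these $\nu$ variables. The remaining threads form a shape, so $w\ge m-\nu$. The threads leaving sources also form a shape, so $w\ge\sigma$. Counting thread endpoints gives
$$2m\ge3(\nu-\sigma)+\sigma\ge3m-5w.$$
Hence $w\ge m/5$.

Take a shape of size $w$. For $\theta\in\mathbb Z_q^w$, Lemma 2 realizes $h_\theta=3\varepsilon\rho\,\mathbb I\{\mathbf y=\theta\}$, since $3\varepsilon\le q^{-w}$. The best mean is $3\varepsilon$. An $\varepsilon$-optimal action must have $P(\mathbf y=\theta)\ge2/3$, which holds for at most one $\theta$. Lemma 3 with $I=9\varepsilon^2q^{-w}$ gives the claim.

### B.3 Proof of Theorem 2

**Realizable signals.** Let $\tau$ be a shape of $b\ge1$ threads, each of length at least 2. On each thread put
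$$z_j=x_jv_j,\qquad s_i=\prod_{j\ge i}z_j .$$
Draw independent fair signs $U_j$. Each relay is either *constant*, $f_j(x)=U_j$, or *multiplicative*, $f_j(x)=U_jx$.

Given a distribution $p$ on $\{2,\dots,L\}$, make relay $j$ constant independently with probability $p(j)/\sum_{i\le j}p(i)$, where $0/0=1$. The last constant relay $\kappa$ then has law $p$. It is independent of the record, and
$$x_L\prod_{j\ge\kappa}U_j=s_\kappa .$$
So $s_\kappa$ is a function of $(\mathbf f,\mathbf y)$.

Suppose an array $\Gamma$ satisfies $|\Gamma(\mathbf i)|\le2^{-b}\prod_cp_c(i_c)$. Apply Lemma 2 with $F=2^b\,\Gamma(\boldsymbol\kappa)\prod_c\big(s_{c,\kappa_c}/p_c(\kappa_c)\big)$. This realizes
$$h=\rho\sum_{\mathbf i}\Gamma(\mathbf i)\prod_{c\in\tau}s_{c,i_c},\qquad |h|\le1/2. \tag{3}$$

**A faint profile with a high peak.** Take a block of $3\ell$ consecutive positions in $\{2,\dots,L\}$, and let $\theta$ be uniform on its middle third. Write $H_d=\sum_{k=1}^d1/k$ and $H=H_\ell$. Define
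$$g_\theta(i)=\frac1{2H(i-\theta)}\quad\text{for }0<|i-\theta|\le\ell,$$
and $g_\theta(i)=0$ otherwise. Then $\sum|g_\theta|=1$ and $\sum g_\theta=0$. Put $S_\theta=\sum_ig_\theta(i)s_i$.

For $0<t\le\pi$ we have $|\sum_{k\le\ell}\sin(kt)/k|\le1+\pi<5$. Indeed, the terms with $k\le1/t$ contribute at most 1, and summation by parts bounds the rest by $\pi$. By Parseval's identity, convolution with this kernel has $\ell_2$ operator norm at most $5/H$. Apply this to the $3\ell$ signs $s_i$ in the block. For every record,
$$\mathbb E_\theta S_\theta^2\le75/H^2. \tag{4}$$

Let $G_\theta(j)=\sum_{i>j}g_\theta(i)$. For $0\le d\le\ell$,
$$G_\theta(\theta+d)=G_\theta(\theta-1-d)=\frac{H-H_d}{2H},$$
and $G_\theta$ vanishes elsewhere. Thus $G_\theta$ is nonnegative, is supported in the block, and has maximum $1/2$.

Under a minimal action, $S_\theta=0$ if the thread is uncut, and $S_\theta=(1-z_j)G_\theta(j)$ if it is cut at $j$. For cuts at positions $j\ge2$ on different threads, the $z_j$ are independent fair signs. So for $\gamma>0$ the signal $\gamma\rho\prod_cS_{\theta_c}$ gives
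$$|\mu_a|\le\gamma\prod_{c\in\tau}G_{\theta_c}(j_c), \tag{5}$$
where an uncut thread contributes a zero factor. If $a$ has shape $\tau$, then $\mu_a$ equals the right side.

**Part 1.** Take a shape attaining $\Lambda$ and delete its threads of length below 200. This loses a factor of at most $9^m$ in $\Lambda$. If no thread remains, Section B.2 suffices. Otherwise let $b$ threads remain, and put $\ell_c=\lfloor(L_c-1)/3\rfloor\ge66$. With independent $\theta_c$, take
$$h_\theta=\gamma\rho\prod_cS_{\theta_c},\qquad\gamma=2^{b+1}\varepsilon\le2^{-b}.$$
This has the form (3) with $p_c=|g_{\theta_c}|$.

By (5), the best mean is $2\varepsilon$, and an $\varepsilon$-optimal minimal action has $G_{\theta_c}(j_c)\ge1/4$ on each thread. Fix one thread. The condition says $H_d\le H/2$. Since $H_d\ge\ln(d+1)$ and $H\le1+\ln\ell$, it forces $d+1\le\sqrt{e\ell}$. A given action therefore qualifies for at most $2\sqrt{e\ell}\le\ell/2$ of the $\ell$ centres.

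By (4), Lemma 3 applies with $I=\gamma^2\prod_c75/H_{\ell_c}^2$. Since $H_{\ell_c}\ge\lambda_c/C$, part 1 follows.

**Part 2.** Take a shape attaining $\Psi$ and delete its short threads as before. If none remains, use $N_{\rm est}(\varepsilon)\ge N_{\rm opt}(2\varepsilon)$ and Section B.2. Otherwise let $b$ threads remain, and let $c_0$ be the longest. Put
$$M=\ell_{c_0}=\big\lfloor\sqrt{(L_{c_0}-1)/3}\big\rfloor\ge8,$$
and choose $M$ disjoint blocks of $3M$ positions on $c_0$. On the other threads keep the blocks of part 1.

For each $r\le M$, independently draw a vector of centres $\theta^r$, using block $r$ on $c_0$. Define
$$h^r=\gamma\rho\prod_cS_{\theta_c^r},\qquad h=\sum_{r\le M}h^r,\qquad\gamma=3\cdot2^b\varepsilon .$$
The assumption on $\varepsilon$ gives $\gamma M^b\le2^{-b}$. Hence $h$ and each $h-h^r$ have the form (3), with $p_c=M^{-1}\sum_r|g_{\theta^r_c}|$.

Consider the minimal actions of our shape that cut $c_0$ in block $r$. Their largest mean is $3\varepsilon$ if $h^r$ is present and $0$ if it is absent. So $\varepsilon$-accurate estimates identify the missing term.

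Draw $r$ uniformly. Let $P$ be the joint law of $r$, the centres and the data under $h-h^r$. Let $Q$ be the same law under $h$. The agent names $r$ with probability at least $3/4$ under $P$. Under $Q$ the data are independent of $r$, so it does so with probability at most $1/M$. By data processing,
$$\mathrm{KL}(P\|Q)\ge\tfrac34\ln M-\ln2\ge\tfrac5{12}\ln M.$$
Under $P$ and given $r$, the data are independent of $\theta^r$. So (2) and (4) give
$$\mathrm{KL}(P\|Q)\le2T\gamma^2\prod_c75/H_{\ell_c}^2 .$$
Finally, $\ln M\ge\lambda_{c_0}/C$, and $H_{\ell_c}\ge\lambda_c/C$ for every $c$. Therefore $T\ge\Psi/(C^m\varepsilon^2)$. $\square$

### B.4 Proof of Theorem 3

Take a shape maximizing $K_\tau$ and delete its threads of length below 3. Call the result $\tau$ and let $b=|\tau|$. Then
$$K\le(4q)^m\prod_{c\in\tau}(L_c-1).$$
If $b=0$, Section B.2 suffices.

Otherwise, on each thread draw $\theta$ uniformly from $\{2,\dots,L\}$. Relays up to $\theta$ are uniform constants. Later relays are independent uniform permutations. Define the decoded values
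$$\hat x_L=x_L,\qquad \hat x_{j-1}=f_j^{-1}(\hat x_j)\quad(j>\theta).$$
Let $\zeta_j=1$ if $x_j=v_j$, and $\zeta_j=-1/(q-1)$ otherwise. Put $\pi_j=\prod_{i>j}\zeta_i$. We claim that, for $j\ge\theta$ and every value $u$,
$$P(\hat x_j=u\mid\omega)=\tfrac1q+\pi_j\big(\mathbb I\{u=x_j\}-\tfrac1q\big). \tag{6}$$

This holds at $j=L$. Given $\omega$, the permutation $f_j$ is uniform subject to $f_j(x_{j-1})=v_j$, and it is independent of $\hat x_j$. If (6) holds at $j$, then
$$P(\hat x_{j-1}=x_{j-1}\mid\omega)=P(\hat x_j=v_j\mid\omega)=\tfrac1q+\pi_j\zeta_j\big(1-\tfrac1q\big).$$
The other values of $\hat x_{j-1}$ are equally likely. This proves (6) by backward induction.

Let $\phi(x,v)=\mathbb I\{v=2\}(\mathbb I\{x=0\}-\mathbb I\{x=1\})$. Both $\hat x_\theta$ and the constant $v_\theta$ are functions of $(\mathbf f,\mathbf y)$. Since $\sum_x\phi(x,v)=0$, equation (6) gives
$$R_\theta:=\mathbb E[\phi(\hat x_\theta,v_\theta)\mid\omega]=\pi_\theta\,\phi(x_\theta,v_\theta).$$
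This vanishes unless $x_\theta\ne v_\theta$. List the positions with $x_j\ne v_j$ from last to first. Then, for every record,
$$\sum_\theta R_\theta^2\le\sum_{k\ge0}(q-1)^{-2k}\le\tfrac43 .$$

Lemma 2 realizes $h_\theta=\gamma\rho\prod_cR_{\theta_c}$ with $\gamma=2q^b\varepsilon\le q^{-b}$. Setting exactly the edges $\theta_c$ to $0$ gives mean $2\varepsilon$. A minimal action that leaves any of them uncut has mean zero. So each action is $\varepsilon$-optimal for at most one $\theta$. Lemma 3 with $I=\gamma^2\prod_c\frac4{3(L_c-1)}$ completes the proof. $\square$

### B.5 Proof of Corollary 1

The upper bound follows from Theorem 1 and $\Psi\le\Lambda^3$. In Theorem 2(1) and Theorem 3, bound the maximum below by a weighted geometric mean. A small constant weight on the second term leaves a positive power of $2^m$. This gives the bounds $(2^m\Lambda)^{1/C}/C$ and $K^{1/C}/C$.

For $q=2$, note that $L_c\le n$ and that $x/(1+\ln x)$ increases for $x\ge1$. Hence
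$$\log K\le m+\max_\tau\sum_{c\in\tau}\lambda_c\le\frac{C\log n}{\log\log n}\,(m+\log\Lambda),$$
which gives the remaining bound. $\square$

### B.6 Proof of Theorem 4

Every set of chains is a shape, so summing (1) gives the upper bound.

For the lower bound, draw $\theta\in\{1,\dots,L\}$ on each chain. Use the notation of Section B.3, with $s_{L+1}=1$. Variables up to $\theta$ are constant, and variables after $\theta+1$ are multiplicative. Variable $\theta+1$ is of either kind with probability $1/2$.

The reward mechanism computes $x_L\prod_{j>\theta}U_j$. If variable $\theta+1$ is multiplicative, this equals $x_\theta s_{\theta+1}$. Otherwise it equals $s_{\theta+1}$, and the mechanism multiplies it by $-U_\theta=-v_\theta$. If $\theta=L$, the mechanism uses $(x_L-U_L)/2$ directly. Let $Y$ be a sign whose mean is $\gamma$ times the product of these quantities over the chains. Natural values are again uniform, and
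$$h_\theta=\gamma\prod_c\tfrac12(x_{\theta_c}-v_{\theta_c})\,s_{\theta_c+1},\qquad\gamma=2^{b+1}\varepsilon\le\tfrac12 .$$

Under a minimal action, $h_\theta$ vanishes unless the cuts are exactly at $\theta$. Setting those edges to $+1$ gives mean $2\varepsilon$. So each action is $\varepsilon$-optimal for at most one $\theta$. Likewise, each record of a pruned agent has $h_\theta\ne0$ for at most one $\theta$.

For an ordinary agent, the lost natural values are independent fair signs given what it observes, and we average $h_\theta$ over them. A chain's factor is zero if position $\theta$ is not overridden. It averages to zero if a later position $j$ is overridden, because $s_{\theta+1}$ contains the lost sign $v_j$. Again at most one $\theta$ has a nonzero signal.

In both cases Lemma 3 applies with $I=\gamma^2/L^b$. $\square$

### B.7 Proof of Proposition 1

**Part 1.** Let $\lambda=\lceil\log 2n\rceil$ and $T_0=\lceil\lambda T^{2/3}\rceil$. The claim is trivial if $2T_0\ge T$. Otherwise spend $T_0$ rounds on each of the two shapes, then play the action with the best estimate. The single-unit estimates are bounded by $3\lambda$, so the expected maximum error is $O(\sqrt{\lambda^3/T_0})$. The regret is $O(T_0+T\sqrt{\lambda^3/T_0})=O(\lambda T^{2/3})$.

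**Part 2.** Let $\varepsilon=\min\{1/8,\sqrt{n/T}/17\}$. If the regret were always at most $\varepsilon T/4$, a uniformly chosen played action would be $\varepsilon$-optimal with probability at least $3/4$. This contradicts Theorem 4 with $b=1$.

**Part 3.** Let $k=\min\{n-1,\lfloor T^{1/5}\rfloor\}\ge2$ and $\eta=\sqrt{k/T}/10$. Then $3k\eta\le1/2$. The confounder selects a unit type:

- With probability $1/3$, $X_1=-1$, all later variables copy their input, and $Y=x_n$.
- With probability $1/3$, all variables output $-1$, and $Y$ is a fair sign.
- For each $i\le k$, with probability $1/(3k)$, the variables $X_1,\dots,X_i$ output $-1$, $X_{i+1}$ negates its input, and later variables copy. Here too $Y$ is a fair sign.

This is the null model. Model $i$ differs only in giving $Y$ mean $3k\eta$ on type $i$ when $x_n=-1$.

Call an action *good* if its last cut delivers $+1$. In model $i$, a good action with last cut $j$ has mean $1/3+\eta\,\mathbb I\{j=i\}$. Every other action has mean at most $-1/3+\eta$.

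As in (2), the one-round divergence from the null model to model $i$ is bounded as follows.

- It is $0$ for a good action with $j\ne i$.
- It is at most $6\eta^2$ for a good action with $j=i$. Type $i$ then has the same record as the second type, whose probability is $1/3$.
- It is at most $6k\eta^2$ for any other action, even if the type is revealed.

Let $B$ be the expected number of rounds with a non-good action under the null model. If $B>T/k^2$, the null regret is at least $\frac23T/k^2\ge\frac23\sqrt{kT}$.

Otherwise the total divergence, averaged over $i$, is at most $6\eta^2(T/k+kB)\le0.12$. By Pinsker's inequality, for some $i$ the agent plays an optimal action of model $i$ in an expected fraction at most $1/k+1/4\le3/4$ of the rounds. Its regret in that model is at least $\eta T/4=\sqrt{kT}/40$. $\square$
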